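\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Direct Proof of a Corrected Necessary Condition for Near Optimal
Control of Linear Forward-backward Stochastic Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a corrected form of the necessary condition of Zhang,
Huang and Li [arXiv:1203.1774] for $\eps$-optimal controls of a scalar linear
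forward-backward system. The diffusion may depend on the control, and the
control domain is bounded but need not be convex. We perturb the control on each
interval of a uniform partition and add the resulting inequalities. Ekeland's
principle, penalization and stability estimates for adjoint equations are not
used. For costs with bounded, Lipschitz second derivatives in the state, we
obtain explicit multipliers and an error of order $\eps^{1/3}$, which is best
possible. Apart from misprints, two corrections are made. The Lipschitz
hypothesis, which the original proof uses, is added to the statement. The second
order adjoint process is also changed, although it stays the same when the
running cost satisfies $l_{xy}=l_{yy}=0$. Counterexamples show that both
corrections are needed.
\end{abstract}

\section{Introduction}

A \textit{backward stochastic differential equation} (BSDE) describes an adapted
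process through its terminal value. Its general theory begins with Pardoux and
Peng \cite{PP}. When the terminal value depends on a controlled diffusion, as it
does for prices and recursive utilities, one is led to control a
\textit{forward-backward stochastic differential equation} (FBSDE). If the control
enters the diffusion and its domain is not convex, the maximum principle requires
a second order adjoint process, as Peng \cite{P} showed for forward systems. For
FBSDEs, Yong \cite{Y} and Wu \cite{W} approached this case by treating the
martingale integrand as an extra control. Hu \cite{H} and Hu, Ji and Xue
\cite{HJX} later expanded the backward component directly.

A minimizer may fail to exist, so it is useful to know how nearly the maximum
principle holds for a control whose cost is within $\eps$ of the infimum. For
forward systems, Zhou \cite{Z} obtained an integral condition with error
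$\eps^\beta$ for every $\beta<1/3$, and Meng and Shen \cite{MS} reached
$\beta=1/3$. FBSDEs with uncontrolled diffusion were treated by Bahlali,
Khelfallah and Mezerdi \cite{BKM} and by Huang, Li and Wang \cite{HLW}. Convex
control domains were treated in \cite{HHLW,MST}. These works rest on Ekeland's
principle \cite{E}: one finds a nearby control that is optimal for a perturbed
cost, and then transfers its optimality condition to the given control.

Zhang, Huang and Li \cite[Theorem 1]{ZHL} stated a condition with $\beta<1/3$
for linear FBSDEs with controlled diffusion and nonconvex control domain. Their
argument is the only one we know for this problem. It passes to a forward
problem with a terminal constraint, applies Ekeland's principle twice, solves two
variational equations, proves stability estimates for the adjoint processes, and
removes a truncation by weak compactness.

We use none of these steps. Changing the control on an interval of length $1/N$
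changes the cost by the integral, over that interval, of the usual second order
Hamiltonian increment, plus an error. This follows from Taylor's formula and
It\^o's formula. The errors of the $N$ intervals of a partition add up to
$O(N^{-1/2})$, and no change of control can save more than $\eps$. The integral
over $[0,1]$ is therefore at least $-N\eps-O(N^{-1/2})$, and we take
$N\approx\eps^{-2/3}$.

The result proved here is not literally the statement printed in \cite{ZHL}. That
statement can be read in several ways. In the weakest reading it holds for every
control, near optimal or not (Remark \ref{rem:weak}). In the other readings,
including those used in the proof and the example of \cite{ZHL}, it is false for
every $\beta>0$ (Example \ref{ex:1}). Theorem \ref{thm} repairs it by changing the
second order adjoint equation and by assuming Lipschitz second derivatives, as
the proof in \cite{ZHL} already does. The dynamics and the bounded control domain
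are those of \cite{ZHL}. In addition, Theorem \ref{thm} includes $\beta=1/3$ and
gives a strictly positive cost multiplier.

Several ingredients are borrowed. Spike variations with second order duality are
due to Peng \cite{P}. That the backward increment is, to leading order, a multiple
of the forward increment is the key observation of Hu \cite{H}. Here it reduces to
the linear case of the decoupling of Ma, Protter and Yong \cite{MPY}. Estimating
the effect of a spike of finite length on a non-optimal control, and then choosing
its position and length, is an idea from the method of successive
approximations. Ji and Xu \cite{JX} develop it for forward systems with
controlled diffusion, and theirs is the closest method to ours that we know. Our
contribution is the short proof obtained by combining these ideas, together with
the corrected statement and the examples.

Section \ref{s:2} sets up the problem. Section \ref{s:3} states the theorem and
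compares it with \cite{ZHL}. Section \ref{s:4} gives the two examples, and
Section \ref{s:5} concludes. The Appendix contains the whole proof and does not
depend on the remarks or examples.

\section{Notation and preliminaries}\label{s:2}

Let $W$ be a one-dimensional Brownian motion with augmented natural filtration
$(\F_t)_{0\le t\le1}$. We write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$. The
space $\mathcal S^2$ consists of the continuous adapted processes $Y$ with
$\E\sup_t|Y(t)|^2<\infty$, and $\mathcal M^2$ of the progressively measurable
processes $Z$ with $\E\int_0^1|Z|^2\dd t<\infty$. Time arguments are often
omitted.

Besides It\^o calculus, we need two textbook facts \cite[Chapters 1 and 7]{YZ}.
Let $\mu,\nu$ be bounded measurable functions and let $f,g\in\mathcal M^2$.

\begin{enumerate}
\item[(F1)] The equation $\dd Y=(\mu Y+f)\dd t+(\nu Y+g)\dd W$, with
$Y(0)\in\mathbb R$ given, has a unique solution. For $r=2,4$,
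\[
\E\sup_t|Y|^r\le K\,\E\Big[|Y(0)|^r+\Big(\int_0^1|f|\dd t\Big)^r
+\Big(\int_0^1g^2\dd t\Big)^{r/2}\Big].
\]
\item[(F2)] For $\chi\in L^2(\F_1)$, the BSDE
$-\dd Y=(\mu Y+\nu Z+f)\dd t-Z\dd W$, $Y(1)=\chi$, has a unique solution in
$\mathcal S^2\times\mathcal M^2$, and
\[
\E\Big[\sup_t|Y|^2+\int_0^1|Z|^2\dd t\Big]\le
K\,\E\Big[|\chi|^2+\int_0^1|f|^2\dd t\Big].
\]
The same holds for linear systems of BSDEs.
\end{enumerate}
In both facts $K$ depends only on the bounds for $\mu$ and $\nu$.

\subsection{Formulation of the Problem and Basic Assumptions}

Let $\U\subset\mathbb R$ be nonempty and bounded, and let $\Uad$ be the set of
progressively measurable $\U$-valued processes. For $u\in\Uad$ the state solves
\begin{equation}\label{state}
\left\{
\begin{aligned}
\dd x&=(Ax+Bu)\,\dd t+(Cx+Du)\,\dd W, & x(0)&=x_0,\\
\dd y&=-(ax+by+cu)\,\dd t+z\,\dd W, & y(1)&=Mx(1).
\end{aligned}
\right.
\end{equation}
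Here $A,B,C,D,a,b,c$ are bounded measurable deterministic functions, and $x_0,M$
are real numbers. By (F1) and (F2) there is a unique solution. We put $X=(x,y)$.
The cost is
\[
J(u)=\E\Big[\int_0^1l(t,X(t),u(t))\,\dd t+\phi(x(1))+\gamma(y(0))\Big].
\]
To make $J$ finite, we take $l$ measurable with $l(t,0,0,u)$ bounded.

Boundedness of $\U$ is part of the setting of \cite{ZHL}. The growth bound in
Section 3.1 of that paper requires $Bu$, $Du$ and $cu$ to be bounded over $\U$.
This forces $\U$ to be bounded as soon as the control appears in \eqref{state}.

\begin{definition}
For $\eps>0$, a control $u\in\Uad$ is $\eps$-optimal if $J(u)\le J(v)+\eps$ for
all $v\in\Uad$.
\end{definition}

From now on, $K$ and the constants implied by $O(\cdot)$ depend only on the data
of the problem. They may change from line to line.

\section{Main Result}\label{s:3}

\subsection{Necessary Condition of Near Optimality}

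We make two assumptions on the cost.
\begin{enumerate}
\item[\textbf{(H1)}] The functions $l(t,\cdot,\cdot,u)$, $\phi$ and $\gamma$ are
of class $C^2$. Uniformly in $(t,u)$, their first derivatives have at most linear
growth and their second derivatives are bounded.
\item[\textbf{(H2)}] The functions $l_{xx},l_{xy},l_{yy}$ and $\phi_{xx}$ are
Lipschitz in the state variables, uniformly in $(t,u)$.
\end{enumerate}

Let $\Lambda$ be the bounded deterministic function defined by
\begin{equation}\label{Lambda}
\Lambda'=-(A+b)\Lambda-a,\qquad \Lambda(1)=M.
\end{equation}
Fix $u\in\Uad$ with state $X$. Derivatives of $l$, $\phi$ and $\gamma$ written
without arguments are evaluated at $(t,X(t),u(t))$, $x(1)$ and $y(0)$,
respectively. Set
\[
m=l_{xx}+2\Lambda l_{xy}+\Lambda^2l_{yy}.
\]
For multipliers $\theta_0\ge0$ and $\theta_1\in L^2(\F_1)$, the first order
adjoint equations are
\begin{equation}\label{first}
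\left\{
\begin{aligned}
-\dd p&=(Ap-aq+Ck+\theta_0l_x)\,\dd t-k\,\dd W,
 & p(1)&=\theta_0\phi_x-M\theta_1,\\
\dd q&=(bq-\theta_0l_y)\,\dd t, & q(0)&=-\theta_0\gamma_y,
\end{aligned}
\right.
\end{equation}
and the second order adjoint equation is the scalar BSDE
\begin{equation}\label{second}
-\dd R=\big[(2A+C^2)R+2CS+\theta_0m\big]\dd t-S\,\dd W,\qquad
R(1)=\theta_0\phi_{xx}.
\end{equation}
For $v\in\U$ define the Hamiltonian increment
\begin{equation}\label{G}
G(t,v)=(Bp+Dk-cq)(v-u)+\theta_0\big[l(t,X,v)-l(t,X,u)\big]
+\tfrac12D^2R\,(v-u)^2 .
\end{equation}

\begin{theorem}\label{thm}
In the setting of Section \ref{s:2}, assume (H1) and (H2). There is a constant
$C_1$, depending only on the data, with the following property. For every
$\eps>0$ and every $\eps$-optimal control $u$ there are multipliers with
\[
\theta_0>0,\qquad \theta_1=q(1),\qquad \theta_0^2+\E\theta_1^2=1,
\]
such that, for all $\beta\in[0,\frac13]$ and all $v\in\Uad$,
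\begin{equation}\label{main}
\E\int_0^1G(t,v(t))\,\dd t\ \ge\ -C_1\theta_0\,\eps^\beta .
\end{equation}
\end{theorem}

The theorem is proved in the Appendix. The following remarks relate it to
\cite[Theorem 1]{ZHL}.

\begin{remark}[The two corrections]\label{rem:corr}
First, \cite{ZHL} has, in place of $R$, the upper left entry $P_1$ of the
solution of
\begin{equation}\label{matrix}
\begin{aligned}
-\dd P&=\big[\mathcal B^\top P+P\mathcal B+\Sigma P\Sigma+\Sigma Q+Q\Sigma
+\theta_0l_{XX}\big]\dd t-Q\,\dd W,\\
P(1)&=\operatorname{diag}(\theta_0\phi_{xx},0),\qquad
\mathcal B=\begin{pmatrix}A&0\\-a&-b\end{pmatrix},\qquad
\Sigma=\operatorname{diag}(C,0),
\end{aligned}
\end{equation}
where $l_{XX}$ is the Hessian in $(x,y)$. If $l_{xy}=l_{yy}=0$, then
$P=\operatorname{diag}(R,0)$ and $Q=\operatorname{diag}(S,0)$ solve
\eqref{matrix}. In that case $P_1=R$, and \eqref{main} is the inequality of
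\cite{ZHL} with the endpoint $\beta=1/3$ included. In general $R$ cannot be
replaced by $P_1$; see Example \ref{ex:1}.

Second, the theorem in \cite{ZHL} lists only (H1). However, Lemma 5 there refers
to a hypothesis (H2) that is never stated, and its proof uses Lipschitz continuity
of the second derivatives. Example \ref{ex:2} shows that (H1) alone gives no
positive exponent.
\end{remark}

\begin{remark}[Misprints and readings]\label{rem:read}
The statement in \cite{ZHL} prints $D^\eps$ for the $D^2$ of its proof. It also
prints $-bq$ in the drift of $q$, whereas its Hamiltonian $H$ gives
$\dd q=-H_y\dd t=(bq-\theta_0l_y)\dd t$. Further, one must decide which of the
following requirements the statement includes:
\begin{enumerate}
\item[(i)] $\theta_1=q(1)$, as in the proof in \cite{ZHL};
\item[(ii)] $v$ ranges over all of $\Uad$ and not only over constants, as in the
example in \cite{ZHL};
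\item[(iii)] the inequality holds almost surely and not only in mean (the
statement has no expectation sign, while the example has one).
\end{enumerate}
Theorem \ref{thm} includes (i) and (ii). Example \ref{ex:1} refutes the statement
with $P_1$ under any one of (i), (ii), (iii).
\end{remark}

\begin{remark}[The weakest reading]\label{rem:weak}
If none of (i)--(iii) is required, the statement with $P_1$ holds for every
$u\in\Uad$. Indeed, take $\theta_0=0$. Then $P=0$, and $q=0$ with either sign of
$b$. Let $x^v$ be the forward state for the constant control $v$. It\^o's formula
for $p(x^v-x)$ shows that the left side of the inequality equals
\[
\E\int_0^1(Bp+Dk)(v-u)\,\dd t=-M\,\E\big[\theta_1(x^v(1)-x(1))\big].
\]
Since $x^v(1)$ is affine in $v$, the variables $x^v(1)-x(1)$ span a subspace of
$L^2(\F_1)$ of dimension at most two. A unit vector $\theta_1$ orthogonal to this
subspace makes both sides of the inequality zero.
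\end{remark}

\section{Examples}\label{s:4}

Both examples use $\U=\{-1,0,1\}$ and
\[
x_0=0,\quad M=1,\quad A=C=a=b=0,\quad D=\one_{[0,1/2]},\quad
B=-c=\one_{(1/2,1]}.
\]
Then $\Lambda=1$, and $(y,z)=(x,Du)$ for every control $u$. Since $b=0$, the sign
discussed in Remark \ref{rem:read} plays no role.

\begin{example}[\textbf{$R$ cannot be replaced by $P_1$}]\label{ex:1}
Let $l=y^2-x^2$ and $\phi=\gamma=0$, so that (H1) and (H2) hold. Then $J\equiv0$,
and $u=0$ is $\eps$-optimal for every $\eps>0$. Its state is $X=0$. For arbitrary
multipliers, \eqref{first} and \eqref{matrix} give
\[
q=0,\qquad \dd p=k\,\dd W,\qquad p(1)=-\theta_1,\qquad
P_1(t)=-2\theta_0(1-t).
\]
With $P_1$ in place of $R$, inequality \eqref{main} becomes
\[
\E\int_0^1(Bp+Dk)v\,\dd t-\theta_0\,\E\int_0^{1/2}(1-t)v^2\dd t
\ge-C_1\theta_0\eps^\beta .
\]
Averaging the cases $v\equiv1$ and $v\equiv-1$ gives
$\frac38\theta_0\le C_1\theta_0\eps^\beta$. If $\beta>0$ and $\eps$ is small,
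this forces $\theta_0=0$. We show that each requirement in Remark \ref{rem:read}
then forces $\theta_1=0$, contradicting $\theta_0^2+\E\theta_1^2=1$.

Under (i), $\theta_1=q(1)=0$.

Under (ii), the choice $v=-\operatorname{sgn}(Bp+Dk)$ gives $Bp+Dk=0$ almost
everywhere. By continuity $p=0$ on $(\frac12,1]$, so $\theta_1=0$.

Under (iii), the choices $v\equiv\pm1$ give, almost surely,
\[
0=\int_0^1(Bp+Dk)\,\dd t
=\Big[\int_0^{1/2}k\,\dd t+\tfrac12p(\tfrac12)\Big]+\int_{1/2}^1(1-t)k\,\dd W .
\]
Conditioning on $\F_{1/2}$ shows that both terms on the right vanish. Hence $k=0$
on $(\frac12,1)$. Also, $Y(t)=p(t)+2\int_0^tk\,\dd s$ solves
$\dd Y=2k\,\dd t+k\,\dd W$ with $Y(\frac12)=0$. Uniqueness in (F2) gives $Y=k=0$
on $[0,\frac12]$. Thus $p\equiv0$ and $\theta_1=0$.

By contrast, $m=0$ and $R=0$ here, and Theorem \ref{thm} holds with $\theta_0=1$,
$\theta_1=0$ and $G=0$.
\end{example}

\begin{example}[\textbf{The exponent is sharp and (H2) cannot be dropped}]
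\label{ex:2}
Choose a smooth $\psi\ge0$ with compact support in $(\frac12,2)$ such that
$\psi(1)=1$ and $\psi''(1)=-1$. Let $r_n=4^{-n}$ and let $0<\kappa_n\to0$. Take
$l=\gamma=0$ and
\[
\phi(x)=\sum_{n\ge1}\kappa_nr_n^2\,\psi(x/r_n).
\]
The summands have disjoint supports, so the series converges uniformly together
with its first two derivatives. Thus (H1) holds. Moreover $\inf J=J(0)=0$.

The control $u=\one_{(1-r_n,1]}$ gives $x(1)=r_n$, so it is $\eps$-optimal with
$\eps=\phi(r_n)=\kappa_nr_n^2$. Since $q=0$, the multipliers in Theorem \ref{thm}
must be $\theta_1=0$ and $\theta_0=1$. Then $k=0$ and
$R=P_1=\phi''(r_n)=-\kappa_n$. For $v=u+\one_{[0,1/2]}$, inequality \eqref{main}
reads
\[
\kappa_n\le4C_1(\kappa_nr_n^2)^\beta .
\]
If $\kappa_n=r_n$, then $\phi'''$ is bounded on $\mathbb R\setminus\{0\}$, so (H2)
holds. Letting $n\to\infty$ shows that $\beta\le1/3$. If $\kappa_n=1/n$, then (H1)
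still holds, but for every $\beta>0$ the inequality fails when $n$ is large.
\end{example}

\section{Concluding Remarks}\label{s:5}

For the linear system \eqref{state} with bounded control domain, and under
(H1)--(H2), the near maximum condition follows by comparing the given control with
finitely many spike variations of itself. The adjoint processes of only one
control appear, so no stability theory for them is needed. The exponent $1/3$
comes from balancing $N\eps$ against $N^{-1/2}$. The correction to \cite{ZHL} has
a simple source: the terminal condition makes $y$ move with $x$ in the ratio
$\Lambda$, so the Hessian of $l$ must be taken in the direction $(1,\Lambda)$. We
make no claim about nonlinear or fully coupled systems.

\appendix
\section*{Appendix}
\section{The Proof of Theorem \ref{thm}}

Fix $u,v\in\Uad$, and let $(x,y,z)$ be the state of $u$. We take $\theta_0=1$ and
normalize at the end. The equation for $q$ in \eqref{first} is a pathwise linear
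ordinary differential equation, and its solution lies in $\mathcal S^2$. Put
$\theta_1=q(1)$. Then (F2) provides $(p,k)$ and $(R,S)$. Since $\U$, $m$ and
$\phi_{xx}$ are bounded, (F1) and (F2) give
\begin{equation}\label{bounds}
\E\Big[\sup_t|X|^2+\sup_tR^2+\int_0^1S^2\dd t\Big]\le K .
\end{equation}
In particular, by (H1), $|J|\le K$ on $\Uad$.

Let $I\subset[0,1]$ be an interval of length $h$. Put $w=(v-u)\one_I$ and
$u^I=u+w$. This control is admissible, since it equals $v$ on $I$ and $u$
elsewhere. Let $(\xi,\eta,\zeta)$ be the state of $u^I$ minus the state of $u$,
and write $\Delta=(\xi,\eta)$. By linearity,
\begin{equation}\label{incr}
\left\{
\begin{aligned}
\dd\xi&=(A\xi+Bw)\,\dd t+(C\xi+Dw)\,\dd W, & \xi(0)&=0,\\
\dd\eta&=-(a\xi+b\eta+cw)\,\dd t+\zeta\,\dd W, & \eta(1)&=M\xi(1).
\end{aligned}
\right.
\end{equation}

\begin{lemma}\label{lem:1}
We have $|\eta-\Lambda\xi|\le Kh$ and $\E\sup_t|\Delta|^4\le Kh^2$. In
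particular, $|\eta(0)|\le Kh$.
\end{lemma}

\begin{proof}
By \eqref{Lambda} and \eqref{incr}, the process $\rho=\eta-\Lambda\xi$ satisfies
\[
\dd\rho=-\big[b\rho+(c+\Lambda B)w\big]\dd t
+\big[\zeta-\Lambda(C\xi+Dw)\big]\dd W,\qquad \rho(1)=0 .
\]
Hence
\[
\rho(t)=\E\Big[\int_t^1e^{\int_t^sb}\,\big(c(s)+\Lambda(s)B(s)\big)w(s)\,\dd s
\,\Big|\,\F_t\Big].
\]
Since $|w|\le K\one_I$, we get $|\rho|\le Kh$, and (F1) gives
$\E\sup_t|\xi|^4\le Kh^2$. The remaining claims follow from
$\eta=\Lambda\xi+\rho$.
\end{proof}

\begin{lemma}\label{lem:2}
We have
\[
\Big|J(u^I)-J(u)-\E\int_IG(t,v(t))\,\dd t\Big|
\le Kh^{1/2}\int_I\big(1+\|S(t)\|_2\big)\dd t .
\]
\end{lemma}

\begin{proof}
We compute in two ways the quantity
\[
T=\E\Big[\int_0^1\big(l_x\xi+l_y\eta+\tfrac12m\xi^2\big)\dd t
+\phi_x\xi(1)+\tfrac12\phi_{xx}\xi(1)^2+\gamma_y\eta(0)\Big].
\]

\textbf{Step 1 (Taylor's formula).}
By Lemma \ref{lem:1},
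$\langle l_{XX}\Delta,\Delta\rangle=m\xi^2+O(h|\xi|+h^2)$. Therefore (H1) and
(H2) give
\begin{align*}
l(t,X+\Delta,u)-l(t,X,u)
 &=l_x\xi+l_y\eta+\tfrac12m\xi^2+O\big(|\Delta|^3+h|\xi|+h^2\big),\\
\phi(x(1)+\xi(1))-\phi(x(1))
 &=\phi_x\xi(1)+\tfrac12\phi_{xx}\xi(1)^2+O\big(|\xi(1)|^3\big),\\
\gamma(y(0)+\eta(0))-\gamma(y(0))&=\gamma_y\eta(0)+O(h^2).
\end{align*}
The linear growth of $l_x$ and $l_y$ also gives
\[
l(t,X+\Delta,u^I)-l(t,X+\Delta,u)
=\one_I\Big[l(t,X,v)-l(t,X,u)+O\big((1+|X|+|\Delta|)|\Delta|\big)\Big].
\]
Integrate the two identities for $l$ in time, add all four, and take
expectations. By Lemma \ref{lem:1}, \eqref{bounds} and H\"older's inequality, each
remainder contributes $O(h^{3/2})$. Thus
\begin{equation}\label{taylor}
J(u^I)-J(u)=T+\E\int_I\big[l(t,X,v)-l(t,X,u)\big]\dd t+O(h^{3/2}).
\end{equation}

\textbf{Step 2 (It\^o's formula).}
Let $V=p\xi+q\eta+\frac12R\xi^2$. By \eqref{first}, \eqref{second} and
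\eqref{incr}, the drifts of its three terms are
\begin{align*}
p\xi:&\quad (Bp+Dk)w+aq\xi-l_x\xi,\\
q\eta:&\quad -cqw-aq\xi-l_y\eta,\\
\tfrac12R\xi^2:&\quad \tfrac12D^2Rw^2+\big[(B+CD)R+DS\big]\xi w-\tfrac12m\xi^2 .
\end{align*}
Each stochastic integrand is a sum of products of a process in $\mathcal S^2$ and
a process in $\mathcal M^2$; here $\xi^2\in\mathcal S^2$ by Lemma \ref{lem:1}. By
the Burkholder--Davis--Gundy inequality, the stochastic integrals have mean zero.
Since $q(1)=\theta_1$ and $\eta(1)=M\xi(1)$,
\[
V(1)=\phi_x\xi(1)+\tfrac12\phi_{xx}\xi(1)^2,\qquad V(0)=-\gamma_y\eta(0).
\]
Taking expectations, we obtain
\begin{equation}\label{ito}
T=\E\int_I\Big[(Bp+Dk-cq)w+\tfrac12D^2Rw^2\Big]\dd t
+\E\int_I\big[(B+CD)R+DS\big]\xi w\,\dd t .
\end{equation}
By the Cauchy--Schwarz inequality, \eqref{bounds} and
$\|\xi(t)\|_2\le Kh^{1/2}$, the last term is at most
$Kh^{1/2}\int_I(1+\|S(t)\|_2)\dd t$ in absolute value. Substituting \eqref{ito}
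into \eqref{taylor} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Let $u$ be $\eps$-optimal, and divide $[0,1]$ into $N$ intervals of length $1/N$.
For each such interval $I$ we have $J(u^I)-J(u)\ge-\eps$. Apply Lemma \ref{lem:2}
to each interval and add. Since $\int_0^1\|S(t)\|_2\,\dd t\le K$ by
\eqref{bounds}, we get
\[
\E\int_0^1G(t,v(t))\,\dd t\ge-N\eps-KN^{-1/2}.
\]
If $\eps\le1$, take $N=\lceil\eps^{-2/3}\rceil\le2\eps^{-2/3}$. The right side is
then at least $-(2+K)\eps^{1/3}\ge-(2+K)\eps^\beta$. If $\eps>1$, use Lemma
\ref{lem:2} with $I=[0,1]$ and the bound $|J|\le K$. The left side is then at
least $-K\ge-K\eps^\beta$. This proves \eqref{main} with $\theta_0=1$.

Finally, multiply $(\theta_0,\theta_1,p,q,k,R,S)$ by the positive number
$(1+\E q(1)^2)^{-1/2}$, which does not depend on $v$. Equations \eqref{first} and
\eqref{second}, the relation $\theta_1=q(1)$ and inequality \eqref{main} are
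homogeneous in these variables, so they are preserved. The new multipliers satisfy
$\theta_0>0$ and $\theta_0^2+\E\theta_1^2=1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BKM} K. Bahlali, N. Khelfallah and B. Mezerdi, Necessary and sufficient
conditions for near-optimality in stochastic control of FBSDEs,
\textit{Systems Control Lett.} \textbf{58} (2009), 857--864.

\bibitem{E} I. Ekeland, On the variational principle,
\textit{J. Math. Anal. Appl.} \textbf{47} (1974), 324--353.

\bibitem{H} M. Hu, Stochastic global maximum principle for optimization with
recursive utilities, \textit{Probab. Uncertain. Quant. Risk} \textbf{2} (2017),
article 1; see also arXiv:1507.03567.

\bibitem{HJX} M. Hu, S. Ji and X. Xue, A global stochastic maximum principle for
fully coupled forward-backward stochastic systems,
\textit{SIAM J. Control Optim.} \textbf{56} (2018); arXiv:1803.02109.

\bibitem{HLW} J. Huang, X. Li and G. Wang, Near-optimal control problems for
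linear forward-backward stochastic systems, \textit{Automatica} \textbf{46}
(2010), 397--404.

\bibitem{HHLW} E. Hui, J. Huang, X. Li and G. Wang, Near-optimal control for
stochastic recursive problems, \textit{Systems Control Lett.} \textbf{60} (2011),
161--168.

\bibitem{JX} S. Ji and R. Xu, Global convergence of successive approximations for
non-convex stochastic optimal control problems, arXiv:2207.01876.

\bibitem{MPY} J. Ma, P. Protter and J. Yong, Solving forward-backward stochastic
differential equations explicitly: a four step scheme,
\textit{Probab. Theory Related Fields} \textbf{98} (1994), 339--359.

\bibitem{MS} Q. Meng and Y. Shen, A revisit to stochastic near-optimal controls:
the critical case, \textit{Systems Control Lett.} \textbf{82} (2015), 79--85.

\bibitem{MST} Q. Meng, Q. Shi and M. Tang, Partial information near-optimal
control of forward-backward stochastic differential system with observation
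noise, arXiv:1708.03004.

\bibitem{PP} E. Pardoux and S. Peng, Adapted solution of a backward stochastic
differential equation, \textit{Systems Control Lett.} \textbf{14} (1990), 55--61.

\bibitem{P} S. Peng, A general stochastic maximum principle for optimal control
problems, \textit{SIAM J. Control Optim.} \textbf{28} (1990), 966--979.

\bibitem{W} Z. Wu, A general maximum principle for optimal control of
forward-backward stochastic systems, \textit{Automatica} \textbf{49} (2013),
1473--1480.

\bibitem{Y} J. Yong, Optimality variational principle for controlled
forward-backward stochastic differential equations with mixed initial-terminal
conditions, \textit{SIAM J. Control Optim.} \textbf{48} (2010), 4119--4156.

\bibitem{YZ} J. Yong and X. Y. Zhou, \textit{Stochastic Controls: Hamiltonian
Systems and HJB Equations}, Springer, New York, 1999.

\bibitem{ZHL} L. Zhang, J. Huang and X. Li, Necessary condition for near optimal
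control of linear forward-backward stochastic differential equations,
arXiv:1203.1774. Our comments refer to the arXiv text.

\bibitem{Z} X. Y. Zhou, Stochastic near-optimal controls: necessary and
sufficient conditions for near-optimality, \textit{SIAM J. Control Optim.}
\textbf{36} (1998), 929--947.

\end{thebibliography}

\end{document}
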